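# The Computational Price of Curvature for Deep Linear Networks on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to train a linear network of any depth with hyperbolic outputs, under the squared geodesic loss and on arbitrary data. Suppose the curvature is $-\kappa$ and the targets lie within distance $R$ of the base point, and set $\rho=\sqrt\kappa R$. There is a universal critical radius $\rho_\star\in[2,2.65)$. Up to this radius the loss is globally convex in the end-to-end matrix. Beyond it, gradient flow can be trapped, and even approximate training is NP-hard. For every $\rho$ we identify the best approximation ratio attainable in polynomial time, and we show that it grows as $\Theta(\sinh\rho/\rho^2)$. An explicit convex loss attains this order, which is roughly the square root of the ratio of tangent-space least squares. Volume growth forces an exponential ratio in every other chart as well. Finally, among complete manifolds with a global chart, every case other than ordinary least squares is NP-hard.

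## 1 Introduction

Hyperbolic space is used in learning because its volume grows exponentially, which leaves room to embed hierarchies (Nickel and Kiela, 2017). Networks reach it by applying the exponential map to the output of a linear layer (Ganea et al., 2018). Statisticians fit the same model under the name geodesic regression (Fletcher, 2013; Kim et al., 2014). In both settings one would like to know what the curvature costs during training.

Li et al. isolate this question for deep linear networks. They prove linear convergence inside a tube of small residuals, with a step size that shrinks as the inverse square of the Rauch factor $\sinh\rho/\rho$. Their descent inequality for gradient flow contains no curvature, so they interpret curvature as a cost of discretization. The tube, however, has width $O(\rho^2e^{-2\rho})$. Their analysis therefore leaves open what happens on data that the model does not fit almost perfectly. It also leaves open whether another algorithm or another output layer would avoid the exponential cost.

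This paper answers both questions. On general data, curvature limits the loss that any efficient algorithm can guarantee, and the limit can be identified exactly.

**Our Contributions.**

1. A **phase transition** (Theorem 6). One constant $\rho_\star$ separates global convexity from spurious minima, and polynomial time from NP-hardness.
2. The **optimal approximation ratio** $\Gamma_n(\rho)$ for every radius and every output dimension $n\ge2$ (Theorem 7), with an algorithm and matching NP-hardness.
3. The **growth rate** $\Gamma_n(\rho)=\Theta(\sinh\rho/\rho^2)$, uniformly in $n$, and a convex loss that attains it (Theorem 9).
4. A **volume obstruction** (Theorem 11). In every global chart of $\mathbb H^n$, the ratio is at least $e^{(1-1/n)\rho}$ up to polynomial factors.
5. A **dichotomy** for arbitrary metrics (Theorem 12), and hardness on the sphere at every positive radius (Corollary 13).

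Complete proofs are in Appendix A.

## 2 Related Work

**Deep linear network optimization.** Li et al. is the closest work, and builds on the trajectory analysis of Arora et al. (2018). Global results for general losses assume that the end-to-end loss is convex (Laurent and von Brecht, 2018) or gradient dominated (Zhang and Peyré, 2026). We find the exact radius up to which the geodesic loss is convex for all data, and both assumptions can fail beyond it.

**Optimization on manifolds.** Negative curvature raises the query complexity of geodesically convex optimization (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022; Criscitiello, 2026). Those problems have no spurious minima, and the bounds concern the speed of convergence. Pullbacks of strongly geodesically convex functions are known to be convex on small balls (Criscitiello and Boumal, 2022; Scieur et al., 2023). Our convexity result holds on the whole tangent space. Lai et al. (2025) prove NP-hardness for optimization over manifolds, and Kiani et al. (2024) prove hardness of learning from inputs on a manifold. We know of no earlier complexity classification for manifold-valued least squares.

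**Hardness of approximation.** Regression is known to be hard for particular links and losses, such as the sigmoid (Šíma, 2002) and the Tukey loss (Clarkson et al., 2019). Our reduction is an adaptation of the one of Guruswami et al. (2012), as presented by Briët et al. (2017). Matching a dictatorship test with semidefinite rounding is the paradigm of Raghavendra (2008). The new ingredients are the tests for curved losses and their geometric analysis.

## 3 Preliminaries

**Network and loss.** Let $\mathcal M$ be a complete connected Riemannian manifold with distance $d$. The data are $(\xi_i,y_i)_{i=1}^m$ in $\mathbb R^{d_0}\times\mathcal M$. A depth-$N$ network has end-to-end matrix $A=W_N\cdots W_1\in\mathbb R^{k\times d_0}$ and predicts $\psi(A\xi)$. Hidden widths are at least $\min(k,d_0)$, so every $A$ is representable.

**Definition 1** (Output map). *An output map is a continuous map $\psi:\Omega\to\mathcal M$ under which preimages of closed balls are compact. Its domain $\Omega\subset\mathbb R^k$ must have an interior $\Omega^\circ$ that is dense in $\Omega$.*

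Every global chart is an output map. Put $\ell_y(v)=\frac12d(\psi(v),y)^2$ on $\Omega$ and $\ell_y=+\infty$ elsewhere. This function has compact sublevel sets, and in particular is lower semicontinuous. The intrinsic loss is
$$\mathcal F(A)=\frac1m\sum_i\ell_{y_i}(A\xi_i),\qquad \mathcal L(W)=\mathcal F(W_N\cdots W_1),\qquad \mathcal F^\star=\inf\mathcal F .$$

**The hyperbolic problem.** Here $\mathcal M=\mathbb H^n$, $k=n\ge2$ and $\psi=\exp_o$. We rescale so that $\kappa=1$. The problem has *radius* $\rho$ if the vectors $w_i=\log_o y_i$ satisfy $\|w_i\|\le\rho$. Predictions and residuals are unrestricted. The tangent-space surrogate is $\mathcal E(A)=\frac1{2m}\sum_i\|A\xi_i-w_i\|^2$, and $\Phi$ denotes a minimizer of it. We write
$$S(r)=\frac{\sinh r}{r},\qquad \Lambda(r)=\frac{\sinh r}{r^2},$$
$$\rho_\star=\sup\{\rho:\ell_y\text{ is convex on }\mathbb R^n\text{ whenever }d(o,y)\le\rho\}.$$

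**Lemma 2** (Comparison). *If $\|w\|\le\rho$, then $D(v)=d(\exp_ov,\exp_ow)$ satisfies $D(v)\ge\|v-w\|$. Moreover, $D$ is $L$-Lipschitz on all of $\mathbb R^n$, where $L^2=1+S(\rho)^2$.*

**Computational model.** The vectors $\xi_i$ and $w_i$ are rational. For other output maps, the targets come from a fixed finite list. A $c$-approximation is a matrix with $\mathcal F(A)\le c\mathcal F^\star$. Our hardness results already apply to estimating $\mathcal F^\star$, so they hold at every depth. Whitening the inputs does not change $\mathcal F^\star$.

**Definition 3** (Test). *A test is a finite list $(p_a,y_a,X_a)$. The $p_a$ are positive weights summing to one, and the $y_a$ are targets. Each $X_a$ is a finitely supported random vector in $\Omega^\circ$, with mean $\bar x_a$ and covariance $\Sigma_a$. The value and the Gaussian value of the test are*
$$\mathrm{val}=\sum_ap_a\,\mathbb E\,\ell_{y_a}(X_a),\qquad 
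\mathrm{gval}=\inf_{M,(T_j)}\sum_ap_a\,\mathbb E\,\ell_{y_a}\Big(\mathcal N\Big(M\bar x_a,\ \sum_jT_j\Sigma_aT_j^\top\Big)\Big),$$
*where $M$ and the finitely many $T_j$ are $k\times k$ matrices.*

The covariances depend on $(T_j)$ only through $\sum_j\mathrm{vec}(T_j)\mathrm{vec}(T_j)^\top$, so $k^2$ matrices suffice. For the hyperbolic problem, define
$$\Gamma_n(\rho)=\sup\{\mathrm{gval}/\mathrm{val}:\ \text{tests with }d(o,y_a)\le\rho\text{ and }\mathrm{val}>0\}.\tag{1}$$

## 4 Main Results

### 4.1 Hardness from Tests

All our hardness results come from the following statement.

**Theorem 4** (Reduction). *Fix an output map, a test, and numbers $\mathrm{val}<\theta_0<\theta_1<\mathrm{gval}$. It is NP-hard to distinguish $\mathcal F^\star\le\theta_0$ from $\mathcal F^\star\ge\theta_1$, even when all targets are among the $y_a$.*

*Proof sketch.* An input lists many independent copies of $X_a$. A network that selects one copy pays $\mathrm{val}$. A network that spreads its weight over the copies pays about $\mathrm{gval}$ or more, by the central limit theorem. Linear constraints make a consistent selection as hard to find as a solution of Label Cover.

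**Lemma 5** (Nonconvexity gives a gap). *Suppose $\ell_y(\mathbb EX)>\mathbb E\ell_y(X)$ for some finitely supported $X$ in $\Omega^\circ$. Let $v_1,\dots,v_k\in\Omega^\circ$ be a basis in which each $v_j$ is the only preimage of $\psi(v_j)$. Then some test with targets $y,\psi(v_1),\dots,\psi(v_k)$ has $\mathrm{gval}>\mathrm{val}$.*

### 4.2 The Critical Radius

**Theorem 6** (Phase transition). *The constant $\rho_\star$ is the same for all $n\ge2$, and $2\le\rho_\star<2.65$. The following hold at every depth.*

1. *Let $\rho\le\rho_\star$. For all data, $\mathcal F$ is convex and every local minimum of $\mathcal L$ is global. A $(1+\varepsilon)$-approximation can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*
2. *Let $\rho>\rho_\star$. For some $\varepsilon>0$, finding a $(1+\varepsilon)$-approximation is NP-hard. There are also data for which $\mathcal L$ has a nonglobal local minimum, and for which gradient flow keeps the loss bounded away from $\mathcal F^\star$ on an open set of initializations.*

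*Proof sketch.* The Hessian determinant of $\ell_y$ has a closed form in the sides of the triangle formed by the base point, the prediction and the target. Its sign locates $\rho_\star$. Above $\rho_\star$, Lemma 5 gives hardness, and further samples tilt the nonconvex loss into a double well.

Part 1 needs no tube condition. Part 2 shows that curvature obstructs training in continuous time too.

### 4.3 The Optimal Approximation Ratio

**Theorem 7** (Exact threshold). *Fix $n\ge2$ and $\rho>0$. For every $\varepsilon>0$, a randomized polynomial-time algorithm returns $A$ with $\mathbb E\mathcal F(A)\le(\Gamma_n(\rho)+\varepsilon)\mathcal F^\star$. For every $c$ with $1\le c<\Gamma_n(\rho)$, finding a $c$-approximation is NP-hard. Moreover, $\Gamma_n(\rho)=1$ exactly when $\rho\le\rho_\star$.*

*Proof sketch.* A semidefinite relaxation produces a test of value at most about $\mathcal F^\star$. Gaussian samples from the relaxation span a space of matrices of constant dimension that realizes the Gaussian value of this test. The algorithm searches that space.

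**Remark 8** (Learned base point). The hardness extends to multivariate geodesic regression, which predicts $\tau_p\exp_o(A\xi)$, where $\tau_p$ is the translation from $o$ to a free point $p$. Append $Hm$ copies of the sample $(0,o)$ and keep the normalization $1/m$. The map $\tau_p^{-1}$ moves each target by at most $d(o,p)\cosh\rho$. By Cauchy–Schwarz, the new optimum lies between $\mathcal F^\star/(1+H^{-1}\cosh^2\rho)$ and $\mathcal F^\star$. Now take $H$ large.

### 4.4 A Convex Loss of Optimal Order

For $s=\|w\|>0$, let $v^\perp$ be the component of $v$ orthogonal to $w$, and set
$$h_w(v)=\|v-w\|^2+\frac{\sqrt{1+S(s)^2\|v^\perp\|^2}-1}{\Lambda(s)}.\tag{2}$$
Let $h_0(v)=\|v\|^2$. Thus $h_w$ adds to the surrogate a smoothed Huber penalty on the transverse error.

**Theorem 9** (The price of curvature). *For all $n\ge2$ and $\rho\ge2$,*
$$\frac15\,\frac{\sinh\rho}{\rho^2}\ \le\ \Gamma_n(\rho)\ \le\ 91\,\frac{\sinh\rho}{\rho^2}.$$
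*Every minimizer of the convex function $\mathcal H(A)=\frac1{2m}\sum_ih_{w_i}(A\xi_i)$ is a $91\Lambda(\rho)$-approximation. On whitened inputs, gradient descent on $\mathcal H$ started at $\Phi$ reaches a $100\Lambda(\rho)$-approximation in $O(\rho e^\rho)$ steps.*

*Proof sketch.* Hyperbolic trigonometry gives $\frac4{13}h_w\le D^2\le28\Lambda(\rho)h_w$. For the lower bound, take two targets at radius $\rho$ and mutual distance $4$. Their tangent vectors are exponentially close, so exponentially rare outliers suffice to equalize their first two moments.

**Remark 10** (The surrogate). The worst-case ratio of $\Phi$ is $\Theta(S(\rho)^2)$. Lemma 2 bounds it by $1+S(\rho)^2$. Conversely, take the sample $(\xi,w)=(1,\rho e_1)$ once and $(\epsilon,\epsilon(\rho e_1+\beta e_2))$ a total of $\epsilon^{-2}$ times. Let $\epsilon\to0$ and then $\beta\to0$. To leading order, $\mathcal F(\rho e_1+te_2)$ is proportional to $S(\rho)^2t^2+(t-\beta)^2$. The surrogate chooses $t=\beta/2$ and loses a factor of at least $S(\rho)^2/4$.

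### 4.5 Extension to All Output Maps

One might hope that the exponential map is simply a poor parametrization. The next bound depends only on how many separated points fit in a ball.

**Theorem 11** (Volume obstruction). *Let $\psi$ be an output map with $\Omega\subset\mathbb R^k$. Suppose $\psi(\Omega^\circ)$ contains $P$ points with pairwise distances in $[1,2R]$, where $R\ge1$. Then approximation within*
$$\frac{P^{1/k}}{300\,kR^2}$$
*is NP-hard whenever this number exceeds one. In particular, if $\psi(\Omega^\circ)=\mathbb H^n$, the problem with targets within distance $\rho\ge1$ of $o$ is NP-hard to approximate within $e^{(n-1)(\rho-1)/k}/(300k\rho^2)$, whenever that number exceeds one.*

*Proof sketch.* A volume comparison in $\mathbb R^k$ finds two of the points whose preimages are close relative to the convex hull of all $P$ preimages. Rare outliers then match their means and nearly match their covariances.

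With $k=n$, this covers the Poincaré, Klein, half-space and hyperboloid parametrizations. Compared with Theorem 9, no chart can lower the exponent by more than a factor $1-1/n$. Thus the volume growth that motivates hyperbolic representations also makes them hard to fit.

### 4.6 Extension to General Curvature

**Theorem 12** (Dichotomy). *Let $\psi$ be a diffeomorphism from an open set $\Omega\subset\mathbb R^k$ onto $\mathcal M$. One of the following holds.*

1. *$\Omega=\mathbb R^k$ and the pulled-back metric is constant, so training is ordinary least squares.*
2. *For some finite set of targets and some $\varepsilon>0$, finding a $(1+\varepsilon)$-approximation is NP-hard.*

*Proof sketch.* If every $\ell_y$ is convex, sending $y$ to infinity shows that $\psi$ maps lines to constant-speed geodesics. Otherwise Lemma 5 applies.

**Corollary 13** (Positive curvature). *Let $\mathcal M$ be the unit sphere, and let $\psi$ be $\exp_o$ restricted to the ball $\|v\|\le\pi$. For every $R>0$ there is $\varepsilon>0$ such that $(1+\varepsilon)$-approximation is NP-hard with targets within distance $R$ of $o$.*

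Li et al. show that positive curvature has no Rauch penalty on the step size. For global optimization in this model, its critical radius is nevertheless zero.

## 5 Scope and Limitations

The hardness results concern worst-case data, with fixed output dimension and growing input dimension. We have no closed form for $\rho_\star$ or for the supremum (1), and the constants in Theorem 9 are not optimized. Theorem 6(1) does not assert that factorized gradient descent converges from every initialization. Corollary 13 uses the restriction on the predictions.

## 6 Conclusion

Hyperbolic least squares is a convex problem up to the radius $\rho_\star$ and is NP-hard immediately beyond it. The best efficient guarantee then deteriorates as $\sinh\rho/\rho^2$, and a transverse Huber correction to the surrogate achieves this order. Depth does not affect the threshold, and no change of chart removes its exponential growth.

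## References

S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. arXiv:1810.02281, 2018.

J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017. arXiv:1412.4413.

K. Clarkson, R. Wang, D. Woodruff. Dimensionality reduction for Tukey regression. *ICML*, 2019.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

P. T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. *IJCV*, 2013.

O. Ganea, G. Bécigneul, T. Hofmann. Hyperbolic neural networks. *NeurIPS*, 2018.

V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.

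L. Hamilton, A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.

B. Kiani, J. Wang, M. Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461, 2024.

H. J. Kim et al. Multivariate general linear models (MGLM) on Riemannian manifolds with applications to statistical analysis of diffusion weighted images. *CVPR*, 2014.

Z. Lai, L.-H. Lim, T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839, 2025.

T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

Z. Li, T. Iyadomi, L. Jones, S. He, M. Syed, W. Chang, B. Xiong. The influence of curvature on deep linear networks on Riemannian manifolds. Preprint.

M. Nickel, D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

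D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont, S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583, 2023.

J. Šíma. Training a single sigmoidal neuron is hard. *Neural Computation*, 2002.

S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Proofs

In the hyperbolic arguments, $r=\|v\|$, $s=\|w\|$ and $D$ are the sides of the triangle with vertices $o$, $\exp_ov$ and $y=\exp_ow$. Its angles at $o$ and $\exp_ov$ are $\theta$ and $\alpha$. The law of sines gives
$$\sinh r\sin\alpha\le\sinh s,\qquad \sinh s\sin\theta\le\sinh D.\tag{3}$$
Matrix norms are Frobenius norms unless marked otherwise.

### A.1 Proof of the Comparison Lemma

The exponential map expands distances, so $D\ge\|v-w\|$. Away from $0$ and $w$, we have $\|\nabla D\|^2=\cos^2\alpha+S(r)^2\sin^2\alpha$. Also $S(r)\sin\alpha\le S(s)$. This follows from the monotonicity of $S$ when $r\le s$, and from (3) when $r\ge s$. ∎

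### A.2 Proof of the Reduction

A Smooth Label Cover instance is a regular graph $(V,E)$ with maps $\pi_{e,u},\pi_{e,v}:[q]\to[q']$ for each edge $e=uv$. A labeling $\lambda:V\to[q]$ satisfies $e$ if $\pi_{e,u}(\lambda(u))=\pi_{e,v}(\lambda(v))$. We use the following theorem (Guruswami et al., 2012; Theorem 2.1 in the arXiv version of Briët et al., 2017).

*For all $\zeta,\gamma>0$ there are constants $q,q'$ and $t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:*

- *For each $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.*
- *Every fiber of every $\pi_{e,v}$ has at most $t$ elements.*
- *Any $\delta$ fraction of the vertices spans at least a $\delta^2/2$ fraction of the edges.*

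Fix $\theta_2$ with $\theta_1<\theta_2<\mathrm{gval}$.

**Step 1: Low loss forces a large coefficient.** Write $X_a=P_1\alpha_a+P_2Z_a$, where $P_1,P_2$ are injective linear maps, $\alpha_a$ is deterministic and $Z_a$ is centered. Take the ranges of $P_1$ and $P_2$ to be minimal. Then $\sum_a\alpha_a\alpha_a^\top$ and $\sum_a\mathrm{Cov}\,Z_a$ are positive definite. With independent copies $Z_{a,i}$ of $Z_a$, set
$$Y_a=M\alpha_a+\sum_{i=1}^qB_iZ_{a,i},\qquad J(M,B)=\sum_ap_a\,\mathbb E\,\ell_{y_a}(Y_a).$$

Approximate the $p_a$, the $\alpha_a$, and the atoms and probabilities of the $Z_a$ by rationals, keeping each $Z_a$ centered. Index these approximations by $\nu\to\infty$. By continuity we may assume that each has $J\le\theta_0$ whenever $M=P_1$, one $B_i$ equals $P_2$, and the other $B_i$ vanish.

We claim that for some approximation there are $C,\tau>0$ such that, for all $q$, $M$ and $B$,
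$$J(M,B)\le\theta_2\quad\Longrightarrow\quad\sum_i\|B_i\|^2\le C^2\ \text{ and }\ \max_i\|B_i\|\ge\tau.\tag{4}$$
Suppose not. For each $\nu$, choose a counterexample with $C=\nu$ and $\tau=1/\nu$. The resulting laws of $Y_a$ are tight, because $\ell_{y_a}$ has compact sublevel sets.

The probabilities of the atoms are bounded below. Let $Y_a'$ be an independent copy of $Y_a$. Each coordinate of $Y_a-Y_a'$ then has fourth moment at most a fixed multiple of its squared variance. By the Paley–Zygmund inequality, tightness bounds the variances. By Chebyshev's inequality, it then bounds the means. Positive definiteness now shows that $M$ and $\sum_i\|B_i\|^2$ are bounded. The counterexamples must therefore have $\max_i\|B_i\|\to0$.

Pass to a subsequence along which $M$ converges, to a limit still called $M$, and
$$\sum_i\mathrm{vec}(B_i)\mathrm{vec}(B_i)^\top\longrightarrow\sum_j\mathrm{vec}(T_j)\mathrm{vec}(T_j)^\top .$$
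By Lindeberg's theorem, $Y_a$ converges in law to $\mathcal N(M\alpha_a,\sum_jT_j\mathrm{Cov}(Z_a)T_j^\top)$. Since $P_1$ and $P_2$ have left inverses, these Gaussians have the form allowed in Definition 3. Lower semicontinuity gives $\mathrm{gval}\le\theta_2$, a contradiction. From now on, fix an approximation satisfying (4).

**Step 2: The data.** Given a Label Cover instance, consider the block matrices $\hat A=(M,(B_{v,i})_{v\in V,i\in[q]})$ with
$$\sum_{i\in\pi_{e,u}^{-1}(j)}B_{u,i}=\sum_{i\in\pi_{e,v}^{-1}(j)}B_{v,i}\qquad(e=uv\in E,\ j\in[q']).\tag{5}$$
These equations place every row of $\hat A$ in one rational subspace. Hence $\hat A=AU$, where the rows of $U$ are a basis of that subspace and $A$ is unconstrained.

Draw $v$ uniformly, draw $a$ with probability $p_a$, and draw $Z_{a,1},\dots,Z_{a,q}$. Let $\hat\xi$ contain $\alpha_a$ in the first block, $Z_{a,i}$ in block $(v,i)$, and zeros elsewhere. The sample is $(U\hat\xi,y_a)$. Given $v$, all probabilities are fixed rationals, so a list of $O(|V|)$ samples represents this distribution exactly. For these data,
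$$\mathcal F(A)=\mathbb E_v\,J(M,B_v).$$
If $\lambda$ satisfies every edge, take $M=P_1$ and $B_{v,i}=P_2\mathbf 1[i=\lambda(v)]$. Then (5) holds and $\mathcal F^\star\le\theta_0$.

**Step 3: Decoding.** This step follows Briët et al. Put
$$\delta=1-\theta_1/\theta_2,\qquad l=4C^2/\tau^2,\qquad\zeta=\delta^2/(4l^2).$$
Then choose $\gamma$ with $\gamma(4t^2l)^2\le\delta^2/4$.

Suppose $\mathcal F(A)<\theta_1$. By Markov's inequality, at least a $\delta$ fraction of the vertices have $J(M,B_v)\le\theta_2$. For each such vertex, define
$$I_v=\{i:\|B_{v,i}\|\ge\tau/2\},\qquad I_v'=\{i:\|B_{v,i}\|\ge\tau/(4t)\}.$$
By (4), $|I_v|\le l$ and $|I_v'|\le4t^2l$. These vertices span at least a $\delta^2/2$ fraction of the edges. Discard an edge if one of its two maps is not injective on the corresponding set $I'_v$. A union bound shows that at least a $\delta^2/4$ fraction of all edges remain.

Let $e=uv$ be a remaining edge. Choose $i$ with $\|B_{u,i}\|\ge\tau$, and put $j=\pi_{e,u}(i)$. The left side of (5) has norm at least $3\tau/4$. On the right, at most one index lies in $I'_v$, and the other indices contribute at most $\tau/4$. Hence some $i'\in I_v$ has $\pi_{e,v}(i')=j$.

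Drawing labels uniformly from the sets $I_v$ therefore satisfies at least a $\delta^2/(4l^2)=\zeta$ fraction of the edges in expectation. So unsatisfiable instances of the promise problem have $\mathcal F^\star\ge\theta_1$.

Finally, moving each target by at most $\eta$ changes $\sqrt{2\mathcal F}$ by at most $\eta$. In the hyperbolic problem we may therefore make the $w_a$ rational without increasing the radius, at an arbitrarily small loss in the gap. ∎

### A.3 Proof of the Gap Lemma

Let $\bar x=\mathbb EX$. For $u$ in the open set $\mathrm{conv}\,\Omega^\circ$, take the infimum of $\mathbb E\ell_y(X')$ over finitely supported $X'$ in $\Omega^\circ$ with mean $u$. This defines a finite convex function. Let $g$ be an affine function supporting it at $\bar x$. Then $\phi=\ell_y-g$ is nonnegative on $\mathbb R^k$, and $\phi(\bar x)>0$.

For $H>0$, put
$$J_H(M,\Sigma)=\mathbb E\,\ell_y(\mathcal N(M\bar x,\Sigma))+H\sum_j\ell_{\psi(v_j)}(Mv_j).$$
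We claim that $\inf J_H>g(\bar x)$ for some $H$. Otherwise there are $(M_H,\Sigma_H)$ with $\limsup_{H\to\infty}J_H(M_H,\Sigma_H)\le g(\bar x)$. The second term forces $M_H\to I$. The first makes the Gaussians tight, so $\Sigma_H\to\Sigma$ along a subsequence. Lower semicontinuity gives $\mathbb E\,\phi(\mathcal N(\bar x,\Sigma))=0$. The zero set of $\phi$ is closed, so it contains the support of this Gaussian. That support contains $\bar x$, a contradiction.

Choose $X'$ with mean $\bar x$ and $\mathbb E\ell_y(X')<\inf J_H$. Give $(y,X')$ weight $1$ and each $(\psi(v_j),v_j)$ weight $H$, then normalize. This test has $\mathrm{gval}>\mathrm{val}$. ∎

### A.4 Proof of the Phase Transition

**Step 1: Reduction to the plane.** Take $w$ along the first axis. Then $\ell_y(v)=\varphi(v_1,\|v^\perp\|)$, where $\varphi$ is the loss for $n=2$. If $\varphi$ is convex, then it is nondecreasing in its second argument on $[0,\infty)$, because it is even in that argument. So $\ell_y$ is convex. The converse follows by restriction to a plane. Thus $\rho_\star$ does not depend on $n$, and we take $n=2$ in Steps 2–4.

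**Step 2: The Hessian determinant.** Assume $r,D>0$, and define
$$a=\coth r-\frac1r,\qquad b=\coth r-\frac r{\sinh^2r},\qquad c=2a-b,\qquad f=D\coth D.$$
The functions $a$ and $b$ are increasing, and
$$b=r(1-a^2)-a,\qquad 0\le c\le a\le r/3,\qquad 0.537<a(2)<0.54,\qquad b(2)>0.885.$$
The inequality $c\ge0$ follows from $c\,r\sinh^2r=\sum_{j\ge3}(\frac j2-1)(2r)^{2j}/(2j)!$.

Use the orthonormal polar frame of the metric $dr^2+\sinh^2r\,d\theta^2$. A straight line in the tangent plane satisfies $\ddot r=r\dot\theta^2$ and $\ddot\theta=-2\dot r\dot\theta/r$. If its image has velocity $(u_1,u_2)$, the covariant acceleration is therefore $(-bu_2^2,\,2au_1u_2)$.

The Riemannian gradient of $D$ is $(x,\sigma)$, where $x=\cos\alpha$ and $\sigma^2=1-x^2$. The Riemannian Hessian of $D^2/2$ has eigenvalue $1$ in this direction and $f$ across it. So the second derivative of $\ell_y$ along the line is
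$$Q(u)=f(u_1^2+u_2^2)+(1-f)(xu_1+\sigma u_2)^2+D(2a\sigma u_1u_2-bxu_2^2).$$
We have $Q_{11}=x^2+f\sigma^2>0$. Expanding the determinant gives
$$\frac{\det Q}{D}=\coth D-bx+\sigma^2\big[cx(f-1)-Da^2\big].\tag{6}$$

Put $\Delta=D-r$, $\omega=\cosh s-\cosh\Delta$, and
$$E=b+(1+x)\big[cx(f-1)-Da^2\big].$$
The right side of (6) equals $\coth D-b+(1-x)E$. The law of cosines gives $\omega=(1-x)\sinh r\sinh D$. Multiplying (6) by $\sinh r\sinh D$ shows that $\det Q$ has the sign of
$$\Theta=r(\cosh\Delta+a\sinh\Delta)+\omega E.\tag{7}$$

**Step 3: $\rho_\star<2.65$.** Take $(r,D,s)=(6,5,2.65)$. To the digits shown,
$$a=0.83335,\quad b=0.99986,\quad f=5.00045,\quad\omega=5.56926,\quad x=0.99963,\quad E=-0.61125.$$
The first term of (7) is below $3.39$ and the second is below $-3.40$. So $\Theta<0$, and this persists for slightly smaller $s$.

**Step 4: $\rho_\star\ge2$.** Let $s\le2$, so that $0\le\omega<2.77$. We show that $\det Q>0$ in three cases. Write $\Delta_+=\max(\Delta,0)$. We use the bounds
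$$\cosh\Delta+a\sinh\Delta\ge\begin{cases}\sqrt{1-a^2}&\text{if }\Delta\le0,\\ 1+a\Delta+\Delta^2/2&\text{if }\Delta\ge0.\end{cases}$$

*Case $x<0$.* Here $\cosh r\cosh D\le\cosh s$, so $r,D\le2$. Then $f-1<1.08$ and $\sigma^2|x|\le\frac12$. The right side of (6) is at least $1-\frac12(0.54)(1.08)-2(0.54)^2>0$.

*Case $x\ge0$ and $r\le2$.* Dropping the term $cx(f-1)\ge0$ gives
$$-E\le2Da^2-b=r\Big(3a^2-1+\frac ar+\frac{2a^2}{r}\Delta\Big)\le r\Big(0.21+\frac23a\Delta_+\Big).$$
Hence $-\omega E\le r(0.59+1.85a\Delta_+)$. If $\Delta\le0$, then $\Theta/r\ge0.84-0.59>0$. If $\Delta\ge0$, then $\Theta/r\ge0.41-0.46\Delta+\Delta^2/2>0$.

*Case $x\ge0$ and $r\ge2$.* We may assume $E<0$, so the bracket in $E$ is negative. Put $\chi=a^2-c=(1-a)^2-(1-b)$. Using $1+x\le2$ and $f\ge D$, we get
$$-E\le(2c-b+2r\chi)+2\chi\Delta+2c(1-x)(D-1).\tag{8}$$
We bound the three terms using
$$1-a=\frac1r-\frac{e^{-r}}{\sinh r},\qquad \frac{r-1/2}{\sinh^2r}\le1-b\le\frac r{\sinh^2r}.$$

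The first term of (8) equals
$$1-\frac2r+\frac{2re^{-2r}}{\sinh^2r}-(2r-3)(1-b),$$
which is at most $1-2/r$.

For the second term, note that $(S(r)-e^{-r})^2\ge(0.86+r^2/6)^2\ge r$. Hence $0\le\chi\le r^{-2}$, and $2\chi\Delta\le\Delta_+/2$.

The third term equals $2\omega\cdot\frac c{\sinh r}\cdot\frac{D-1}{\sinh D}$. Here $c/\sinh r\le1/(3S(2))<0.184$, and $\sinh D\ge D+D^3/6\ge3(D-1)$. So this term is at most $0.34$.

Together these bounds give $-\omega E\le3.72-5.54/r+1.39\Delta_+$. If $\Delta\le0$, use $r^2(1-a^2)=r(a+b)\ge1.42r$ and the AM–GM inequality:
$$\Theta\ge\sqrt{1.42r}+\frac{5.54}r-3.72\ge3\Big(\frac{1.42\cdot5.54}{4}\Big)^{1/3}-3.72>0.$$
If $\Delta\ge0$, use $ra\ge1$ and $r+5.54/r\ge4.7$ to get $\Theta\ge0.98-0.39\Delta+\Delta^2>0$.

The Hessian is therefore positive definite away from $0$ and $w$. By continuity, $\ell_y$ is convex.

**Step 5: Part 1.** Convexity survives pointwise limits, so it holds for all $\rho\le\rho_\star$. Laurent and von Brecht (2018) prove that a linear network without a bottleneck has only global local minima when its loss is convex and differentiable. This gives the claim about $\mathcal L$.

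For the algorithm, restrict to the span of the inputs, and put
$$\|A\|_\xi^2=\frac1m\sum_i\|A\xi_i\|^2,\qquad e_0=\sqrt{2\mathcal E(\Phi)}.$$
If $e_0=0$, then $\Phi$ is optimal. Otherwise we use Lemma 2 and the identity $2\mathcal E(A)=e_0^2+\|A-\Phi\|_\xi^2$. For any radius, they show that $\sqrt{2\mathcal F}$ is $L$-Lipschitz in $\|\cdot\|_\xi$, and that
$$e_0\le\sqrt{2\mathcal F^\star}\le\sqrt{2\mathcal F(\Phi)}\le Le_0,\qquad \mathcal F(A)\le\mathcal F(\Phi)\ \Rightarrow\ \|A-\Phi\|_\xi\le Le_0.\tag{9}$$
On this last ellipsoid, $\mathcal F\le4L^4\mathcal F^\star$. The ellipsoid method now gives the stated running time.

**Step 6: Part 2.** Some $y$ within radius $\rho$ has $\ell_y$ nonconvex. Lemma 5 with the standard basis, followed by Theorem 4, gives NP-hardness.

For the landscape, take $d_0=1$, so that $A$ is a vector $u\in\mathbb R^n$. Consider the losses of all such data sets of radius $\rho$, up to positive factors and additive constants. Their locally uniform limits form a convex cone $\mathcal C$. Let $e$ be a unit vector and $y'=\exp_oe$. As $\epsilon\to0$,
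$$\frac{\ell_{y'}(\epsilon u)-\ell_{y'}(0)}\epsilon\to-\langle e,u\rangle,$$
$$\frac{\ell_{y'}(\epsilon u)+\ell_{y'}(-\epsilon u)-2\ell_{y'}(0)}{\epsilon^2}\to\|u\|^2+c_0\,\mathrm{dist}(u,\mathbb Re)^2,$$
where $c_0=\coth1-1>0$. So $\mathcal C$ contains these quadratics and all affine functions.

The function $\ell_y$ grows superlinearly. Choose a point where it exceeds its convex envelope, and let $g$ be an affine function supporting the envelope there. Then $\phi=\ell_y-g\in\mathcal C$ is nonnegative. Its zero set $Z$ is compact and omits the chosen point, but contains that point in its convex hull. So $Z$ is not convex.

By the Bunt–Motzkin theorem, a closed set with unique nearest points is convex. Hence some $u_0$ has two nearest points $z_1\ne z_2$ in $Z$. Let $\mathsf L$ be the line through them. On $Z$, the function
$$q(u)=\|u-u_0\|^2+c_0\,\mathrm{dist}(u,\mathsf L)^2$$
is minimized exactly at $z_1$ and $z_2$, and $q\in\mathcal C$.

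Let $\mathcal B$ be the closed ball of radius $\|z_1-z_2\|/2$ about $z_2$. Add a small positive multiple of $\langle z_2-z_1,u-z_1\rangle$ to $q$. Then $q>q(z_1)$ on $Z\cap\mathcal B$, and $q>q(z_2)$ on $Z\cap\partial\mathcal B$. By compactness, for large $H$ the function $F=H\phi+q\in\mathcal C$ satisfies
$$F(z_1)<\min_{\mathcal B}F\le F(z_2)<\min_{\partial\mathcal B}F.$$
These inequalities pass to the loss $\mathcal F$ of an approximating data set.

Thus $\mathcal F$ has a nonglobal local minimum inside $\mathcal B$, and every factorization of it is a nonglobal local minimum of $\mathcal L$. Suppose gradient flow starts with its end-to-end matrix near $z_2$. The loss never increases, so this matrix cannot cross $\partial\mathcal B$. The loss therefore stays at least $\min_{\mathcal B}\mathcal F>\mathcal F^\star$. ∎

### A.5 Proof of the Exact Threshold

Hardness follows from Theorem 4 and (1). The test with $X=0$ and $y\ne o$ gives $\Gamma_n(\rho)\ge1$. For $\rho\le\rho_\star$, Jensen's inequality with $M=I$ and $T_j=0$ gives equality. For $\rho>\rho_\star$, Lemma 5 gives $\Gamma_n(\rho)>1$. The choice $M=I$, $T_j=0$ and Lemma 2 also give $\mathrm{gval}\le L^2\,\mathrm{val}$ for every test, so $\Gamma_n(\rho)$ is finite.

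It remains to give the algorithm. We use the notation of (9) and assume $e_0>0$. Let $\eta$ be a sufficiently small inverse polynomial in $m$. Below, $o(1)$ denotes a quantity bounded by $\mathrm{poly}(m)\sqrt\eta$.

**Step 1: Relaxation.** Cover the ball of radius $L\sqrt m\,e_0$ about each $w_i$ by a rational grid of mesh $\Theta(\eta e_0)$. The grid has polynomial size because $n$ is fixed. By (9), the ball contains $\Phi\xi_i$ and the prediction of any optimal matrix.

The relaxation has two kinds of variables:

- the first and second moments of a random matrix $\mathbf A$, constrained by positive semidefiniteness of the moment matrix;
- for each $i$, the law of a random grid point $X_i$.

We require the first and second moments of $(\mathbf A\xi_i-w_i)/e_0$ and $(X_i-w_i)/e_0$ to agree entrywise within $C\sqrt m\,\eta$, for a large constant $C$. We minimize $\frac1m\sum_i\mathbb E\ell_{y_i}(X_i)$.

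This is a semidefinite program with a bounded feasible set. Rounding the optimal predictions to the grids gives a feasible point of value $(1+o(1))\mathcal F^\star$. Perturbing the point obtained in the same way from $\Phi$ gives an explicit strictly feasible point. The ellipsoid method therefore finds a feasible point of value at most $(1+o(1))\mathcal F^\star$. After mixing it slightly with the strictly feasible point, we may assume $\mathrm{Cov}\,\mathbf A\succeq2^{-\mathrm{poly}}I$, where the exponent is polynomial in the input size.

**Step 2: Exact moments.** Write $X_i=\bar x_i+\Sigma_i^{1/2}Z_i$, where $Z_i$ is finitely supported, centered and has identity covariance. On the kernel of $\Sigma_i$, use independent random signs. Let $\bar x_i'$ and $\Sigma_i'$ be the mean and covariance of $\mathbf A\xi_i$, and put $X_i'=\bar x_i'+\Sigma_i'^{1/2}Z_i$.

The Powers–Størmer inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|_{\mathrm{tr}}$ gives $(\mathbb E\|X_i-X_i'\|^2)^{1/2}=o(1)e_0$. By Lemma 2, the test $(1/m,y_i,X_i')$ has value at most $(1+o(1))\mathcal F^\star$. Its Gaussian value is therefore at most $(\Gamma_n(\rho)+o(1))\mathcal F^\star$.

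**Step 3: Rounding.** Draw independent centered Gaussian matrices $G_1,\dots,G_{n^2}$ with the covariance of $\mathbf A$. For fixed $M$ and $T_j$,
$$\Big(M\,\mathbb E\mathbf A+\sum_jT_jG_j\Big)\xi_i\ \sim\ \mathcal N\Big(M\bar x_i',\ \sum_jT_j\Sigma_i'T_j^\top\Big).$$
Let $\mathcal V$ be the space of matrices whose rows lie in the span of the rows of $\Phi$, $\mathbb E\mathbf A$ and the $G_j$. It contains every matrix in the display, so $\mathbb E\min_{\mathcal V}\mathcal F\le\mathrm{gval}$.

The dimension of $\mathcal V$ is bounded in terms of $n$. By (9), searching an $\eta e_0$-net of $\{A\in\mathcal V:\|A-\Phi\|_\xi\le Le_0\}$ finds $\min_{\mathcal V}\mathcal F$ within a factor $1+o(1)$. The net has polynomial size.

Finally, the bounds $\ell_y(v)\ge\frac12\|v-w\|^2$ and $\mathrm{Cov}\,\mathbf A\succeq2^{-\mathrm{poly}}I$ show that near-optimal $T_j$ have norm at most $2^{\mathrm{poly}}$. It therefore suffices to sample the $G_j$ with polynomially many bits. ∎

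### A.6 Proof of the Price of Curvature

The case $w=0$ is immediate, so let $s>0$. Put $t=\|v^\perp\|=r\sin\theta$, and let $\Pi$ be the second term of (2). Then
$$\Pi\le\min\big(st,\ \tfrac12t^2\sinh s\big).$$

**Step 1: $h_w\le\frac{13}4D^2$.** If $D\ge s/2$, then $\Pi\le st\le2D^2$, because $t\le\|v-w\|\le D$.

If $D<s/2$, then $r\le3s/2$ and $\sinh D\le(2D/s)\sinh(s/2)$. By (3), $t\le3D\sinh(s/2)/\sinh s$. Hence $\Pi\le\frac94D^2\tanh(s/2)\le\frac94D^2$.

In both cases, adding $\|v-w\|^2\le D^2$ gives the claim.

**Step 2: $D^2\le28\Lambda(\rho)h_w$.** If $s\le1$, Lemma 2 gives $D^2\le3h_w$. If $\|v-w\|\ge s/2$, then $D\le r+s\le5\|v-w\|$, so $D^2\le25h_w$.

In the remaining case, $r>s/2$ and $\theta\le\pi/6$. So $\sin(\theta/2)=t/(2r\cos(\theta/2))\le1.04\,t/s$. Move radially from $\exp_ov$ to radius $s$, and then along the chord to $y$. This path gives
$$D\le|r-s|+2\operatorname{arsinh}\big(\sinh s\sin(\theta/2)\big)\le\|v-w\|+2.08\operatorname{arsinh}(S(s)t).$$
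Since $\operatorname{arsinh}^2z\le2(\sqrt{1+z^2}-1)$, the last term is at most $3\sqrt{\Lambda(s)\Pi}$. Cauchy–Schwarz gives $D^2\le(1+9\Lambda(s))h_w$.

The function $\Lambda$ is convex, with $\Lambda(1)<1.2$ and $\Lambda(\rho)\ge\Lambda(2)>0.9$. All three constants are therefore at most $28\Lambda(\rho)$.

**Step 3: The upper bounds.** By Steps 1–2 and Jensen's inequality for $h_w$, we have $\ell_y(\mathbb EX)\le91\Lambda(\rho)\,\mathbb E\ell_y(X)$. Taking $M=I$ and $T_j=0$ bounds $\Gamma_n(\rho)$.

The same steps give $\mathcal F\le28\Lambda(\rho)\mathcal H$ and $\min\mathcal H\le\frac{13}4\mathcal F^\star$. This proves the claim about minimizers of $\mathcal H$.

On whitened inputs, $\mathcal H$ is $1$-strongly convex and $(1+\frac12\sinh\rho)$-smooth. Also $\mathcal E\le\mathcal H\le(1+\frac12\sinh\rho)\mathcal E$, so $\mathcal H(\Phi)\le(1+\frac12\sinh\rho)\min\mathcal H$. After $O(\rho e^\rho)$ gradient steps, $\mathcal H\le1.09\min\mathcal H$, which gives a $100\Lambda(\rho)$-approximation.

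**Step 4: The lower bound.** Let $\sin\beta=\sinh2/\sinh\rho$ and $w_\pm=\rho(\cos\beta,\pm\sin\beta)$. The targets $y_\pm=\exp_ow_\pm$ are at distance $4$. Put $p=\sin\beta/(\sin\beta+\sqrt3)$, and let
$$X_\pm=\begin{cases}w_\pm&\text{with probability }1-p,\\ \rho(\cos\beta,\mp\sqrt3)&\text{with probability }p.\end{cases}$$
Give each pair $(y_\pm,X_\pm)$ weight $\frac12$.

The vectors $X_+$ and $X_-$ have the same mean and covariance, so the two Gaussians in Definition 3 coincide. The triangle inequality gives $\frac12(\ell_{y_+}+\ell_{y_-})\ge2$ everywhere. Hence $\mathrm{gval}\ge2$.

The outliers have norm at most $2\rho$, so their images lie within $3\rho$ of the targets. Therefore
$$\mathrm{val}\le\frac92\rho^2p\le\frac{3\sqrt3\,\sinh2}{2\Lambda(\rho)}<\frac{10}{\Lambda(\rho)}.$$
This gives $\Gamma_n(\rho)\ge\Lambda(\rho)/5$. ∎

### A.7 Proof of the Volume Obstruction

Choose preimages $v_1,\dots,v_P\in\Omega^\circ$ of the given points $y_1,\dots,y_P$, and let $\mathcal K$ be their convex hull. Put $\epsilon=2P^{-1/k}$ and $\delta=4k\epsilon$. Since the claimed ratio exceeds one, $\epsilon<\delta<1/2$.

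**Step 1: Matching the means.** The $P$ sets $(1-\epsilon)v_j+\epsilon\mathcal K$ lie in $\mathcal K$. Measured in the affine hull of $\mathcal K$, each occupies at least an $\epsilon^k>1/P$ fraction of its volume. So two of them meet, say those with $j=1,2$.

Hence there are laws $\lambda_1,\lambda_2$ on $\{v_1,\dots,v_P\}$ such that the laws $\nu_j=(1-\epsilon)\delta_{v_j}+\epsilon\lambda_j$ have the same mean. Here $\delta_{v}$ is the point mass at $v$. Let $\lambda=\frac12(\lambda_1+\lambda_2)$, and let $X_j$ have law $(1-\delta)\nu_j+\delta\lambda$. Then $\mathbb EX_1=\mathbb EX_2$. The test that gives $(y_1,X_1)$ and $(y_2,X_2)$ equal weights has
$$\mathrm{val}\le2R^2(\epsilon+\delta)\le20kR^2P^{-1/k}.$$

**Step 2: Comparing the covariances.** For this computation, put the origin at the common mean of $\nu_1$ and $\nu_2$. Let $\bar\lambda$ and $\Xi$ be the mean and second-moment matrix of $\lambda$. Since $v_j=-\frac\epsilon{1-\epsilon}\mathbb E_{\lambda_j}x$,
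$$\mathrm{Cov}\,\nu_j\preceq\frac{\epsilon}{1-\epsilon}\,\mathbb E_{\lambda_j}xx^\top\preceq4\epsilon\,\Xi .$$
The covariance of $X_j$ is $\Sigma_j=(1-\delta)\mathrm{Cov}\,\nu_j+\Sigma_0$, where
$$\Sigma_0=\delta\,\Xi-\delta^2\bar\lambda\bar\lambda^\top\succeq\delta(1-\delta)\Xi .$$
Hence $\Sigma_0\preceq\Sigma_j\preceq(1+1/k)\Sigma_0$.

**Step 3: The Gaussians overlap.** The map $\Sigma\mapsto\sum_iT_i\Sigma T_i^\top$ preserves these inequalities. Consider a third Gaussian, with the same mean as the two in Definition 3, built from $\Sigma_0$. All three have the same support. On it, each of the first two has density at least $(1+1/k)^{-k/2}\ge e^{-1/2}$ times the density of the third.

Since $\frac12(\ell_{y_1}+\ell_{y_2})\ge\frac18$ everywhere, $\mathrm{gval}\ge e^{-1/2}/8$. Thus $\mathrm{gval}>\mathrm{val}\cdot P^{1/k}/(300kR^2)$, and Theorem 4 applies.

In $\mathbb H^n$, take a maximal $1$-separated subset of the ball of radius $\rho$. It has at least $\mathrm{vol}\,B(\rho)/\mathrm{vol}\,B(1)$ points. This ratio is at least $e^{(n-1)(\rho-1)}$, because $\sinh(t+\rho-1)\ge e^{\rho-1}\sinh t$. ∎

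### A.8 Proof of the Dichotomy and the Positive-Curvature Corollary

If some $\ell_y$ is not convex on $\mathbb R^k$, then Lemma 5 and Theorem 4 give alternative 2. So assume that every $\ell_y$ is convex.

**Step 1: All geodesics minimize.** At every point, $\ell_y$ is touched from above by a smooth function. To obtain one, apply the triangle inequality through a nearby point on a minimizing geodesic to $y$. A convex function with this property is differentiable, and hence $C^1$.

So $d(\cdot,y)$ is $C^1$ away from $y$, with gradient of length one. By Peano's theorem and completeness, gradient curves exist for all forward time. The distance to $y$ grows at unit rate along them. Every minimizing geodesic from $y$ therefore extends to a minimizing ray. As $y$ is arbitrary, all geodesics minimize.

**Step 2: Lines map to geodesics.** Let $\gamma$ be the image under $\psi$ of an affinely parametrized line, and put $p=\gamma(0)$. Fix a small $\epsilon>0$. For a unit vector $\nu\in T_p\mathcal M$, let $\beta=d(\cdot,\exp_p(-\epsilon\nu))$. At $p$, the gradient of $\beta$ is $\nu$. Its Hessian annihilates $\nu$ and has operator norm at most some $C$ independent of $\nu$.

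For $t>\epsilon$ and $y=\exp_p(-t\nu)$, we have $d(\cdot,y)\le t-\epsilon+\beta$. By Step 1, equality holds at $p$. Convexity of $\ell_y$ forces $(t-\epsilon+\beta\circ\gamma)^2$ to have a nonnegative second derivative at $0$. Letting $t\to\infty$ gives $(\beta\circ\gamma)''(0)\ge0$. Applying this to both $\nu$ and $-\nu$ yields, at $p$,
$$|\langle\nu,\nabla_{\dot\gamma}\dot\gamma\rangle|\le C\big(\|\dot\gamma\|^2-\langle\nu,\dot\gamma\rangle^2\big).$$
The right side vanishes to second order at $\nu=\dot\gamma/\|\dot\gamma\|$. Hence $\nabla_{\dot\gamma}\dot\gamma=0$.

The Christoffel symbols therefore vanish in the chart, so the metric is constant. Completeness gives $\Omega=\mathbb R^k$. This proves Theorem 12.

For Corollary 13, choose $y\ne o$ within distance $R$ of $o$. The antipode of $y$ has a preimage in $\Omega^\circ$, and $\ell_y$ has a strict maximum there. So the first hypothesis of Lemma 5 holds. Any basis of sufficiently short vectors satisfies the second. Theorem 4 completes the proof. ∎
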